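\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{{\bf Fourth-Root Law and Limits of Quantum Speedup\\ in Agnostic Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a quantum computer can help in distribution-free agnostic learning when it may run the procedure that generates the data both forwards and backwards. Such access gives a quadratic improvement in the accuracy parameter $\eps$ for realizable learning, but its value in the agnostic setting has been unknown. We show that the worst-case query complexity for classes of $N$ hypotheses is $\min\{N^{1/4}/\eps,\ \log N/\eps^2\}$, up to powers of $\log(1/\eps)$. The upper bound improves on the rate $\sqrt N/\eps$ of quantum minimum finding, and the lower bound holds for improper learners. For VC dimension $d\ge16\log_2(1/\eps)$, the complexity is $\Theta(d/\eps^2)$, so classical empirical risk minimization is optimal up to a constant. For fixed $d\ge3$, the exponent of $1/\eps$ lies between $2-4/(d+2)$ and $2-4/(d+4)$. Every VC class therefore admits a polynomial speedup, but no single polynomial speedup holds for all of them.
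\end{abstract}

\section{Introduction}

In agnostic learning, the aim is to predict almost as well as the best member of a hypothesis class, with no assumption on the distribution of the data. For a class of VC dimension $d$, excess error $\eps$ is attained from $O(d/\eps^2)$ examples (Talagrand, 1994). Whether quantum access to the data can lower this cost depends on the form of the access. The quantum examples of Bshouty and Jackson (1999) do not help, in either the realizable or the agnostic setting (Arunachalam and de Wolf, 2018). Neither does forward access to a unitary that prepares them (Isogai et al., 2026). The situation changes when the inverse of this unitary is also available, as it is whenever the data come from a known program. In that model Salmon et al.\ (2024) showed that realizable learning takes $d/\sqrt\eps$ queries up to logarithms, instead of $d/\eps$. To our knowledge, the agnostic problem with inverse access has remained open, and even a rate of $d/\eps$ had not been excluded.

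Related problems point in different directions. The error of one hypothesis can be estimated with $O(1/\eps)$ queries (Brassard et al., 2002), which is optimal (Nayak and Wu, 1999). Testing between two distributions enjoys the same quadratic gain (Belovs, 2019). For $N$ hypotheses, minimum finding (D\"urr and H\o yer, 1996) gives a learner with about $\sqrt N/\eps$ queries. The same order is optimal for finding the best of $N$ bandit arms (Wang et al., 2021), and for estimating $N$ means to high precision (Huggins et al., 2022). At low precision, multivariate mean estimation has no quantum advantage (Cornelissen et al., 2022). These lower bounds do not transfer to learning. One example evaluates all hypotheses at once, and a learner does not have to estimate all of their errors.

We show that the correct rate is $N^{1/4}/\eps$, until it meets the classical rate at $N\approx\eps^{-4}$. The upper bound comes from a quantum walk on samples that are deliberately biased in favor of about $\sqrt N$ hypotheses. The lower bound comes from comparing a run on pure noise with a run in which one hypothesis has a small advantage. The two runs are related by a truncated likelihood ratio that involves only the examples the algorithm has touched.

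These two results also answer the question for VC classes. The quadratic speedup of the realizable setting does not extend to the agnostic one. The gain in the exponent of $1/\eps$ is $4/d+O(1/d^2)$, and the advantage disappears once $d$ exceeds a multiple of $\log(1/\eps)$.

Section~\ref{sec:rates} defines the model and states the rates. Section~\ref{sec:methods} presents the two propositions on which they rest, and Section~\ref{sec:conclusion} lists the remaining gaps. All proofs appear in the Supplementary Material that follows the references.

\section{Query Model and Learning Rates}\label{sec:rates}

\subsection{Model and notation}

Let $\cX$ be a finite set of arbitrary size, and let $P$ be an unknown distribution on $\cZ=\cX\times\{\pm1\}$. The error of $h:\cX\to\{\pm1\}$ is $\err_P(h)=P\{h(x)\ne y\}$. The data are supplied by a unitary $U$ with
\begin{equation}\label{eq:oracle}
U\ket0=\psi=\sum_{z\in\cZ}\sqrt{P(z)}\,\ket z\ket{g_z},
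\end{equation}
where the $\ket{g_z}$ are unit vectors in an auxiliary register. A \emph{query} is one controlled application of $U$ or $U^\dagger$. Operations that do not depend on $U$ are free. Measuring $\psi$ gives a classical example, so classical sample bounds are also query bounds.

For a class $\cH\subset\{\pm1\}^{\cX}$, let $Q(\cH,\eps)$ be the least number of queries with which an algorithm, for every $P$ and $U$, outputs $\hat h:\cX\to\{\pm1\}$ such that
\[
\Pr\Bigl\{\err_P(\hat h)\le\min_{h\in\cH}\err_P(h)+\eps\Bigr\}\ge\frac23 .
\]
Let $Q_{\rm fin}(N,\eps)$ and $Q_{\rm VC}(d,\eps)$ be the suprema of $Q(\cH,\eps)$ over classes of size at most $N$ and of VC dimension at most $d$, respectively.

Our results do not depend on the usual variations of this definition. All upper bounds are attained with $\hat h\in\cH$ and arbitrary $\ket{g_z}$. All lower bounds allow $\hat h\notin\cH$ and hold without the auxiliary register, which is the model of Salmon et al.\ (2024). The letters $C$ and $c$ denote positive universal constants that may change from line to line, and a subscript indicates dependence on a parameter.

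\subsection{Finite classes}

\begin{theorem}[Fourth-root law]\label{thm:finite}
Let $r(N,\eps)=\min\{N^{1/4}/\eps,\ \log N/\eps^2\}$. There are universal constants $N_0$ and $\eps_0$ such that, for $N\ge N_0$ and $\eps\le\eps_0$,
\[
\frac{c\,r(N,\eps)}{\log^3(1/\eps)}\ \le\ Q_{\rm fin}(N,\eps)\ \le\ C\,r(N,\eps)\log^C(1/\eps).
\]
The upper bound holds for every $N\ge2$.
\end{theorem}

At $N=\eps^{-2}$, for example, classical sampling, minimum finding and multivariate mean estimation all cost about $\eps^{-2}$ queries. The optimal cost is about $\eps^{-3/2}$.

\subsection{VC classes: comparison with the realizable setting}

\begin{theorem}[No speedup above logarithmic dimension]\label{thm:large}
For $\eps\le\eps_0$ and $d\ge16\log_2(1/\eps)$,
\[
c\,d/\eps^2\ \le\ Q_{\rm VC}(d,\eps)\ \le\ C\,d/\eps^2 .
\]
\end{theorem}

\begin{theorem}[Speedup in fixed dimension]\label{thm:fixed}
For every $d\ge3$ and all sufficiently small $\eps$,
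\[
\frac{c_d\,\eps^{-2+4/(d+2)}}{\log^2(1/\eps)}\ \le\ Q_{\rm VC}(d,\eps)\ \le\ C_d\,\eps^{-2+4/(d+4)}\log^C(1/\eps).
\]
The upper bound also holds for $d=1,2$.
\end{theorem}

In the realizable setting, inverse access halves the exponent of $1/\eps$ in every dimension. Theorem~\ref{thm:fixed} shows that the agnostic exponent depends on the dimension. It is always below $2$, but no bound $C_d\,\eps^{-a}$ with a fixed $a<2$ holds for all $d$, however fast $C_d$ grows.

\section{Testing and Locating a Good Hypothesis}\label{sec:methods}

\subsection{Testing with a tilted sample}\label{sec:upper}

The upper bounds reduce to a one-sided test for the largest of $N$ means.

\begin{proposition}[Testing the largest mean]\label{prop:test}
Let $f_1,\dots,f_N:\cZ\to[-1,1]$ be known functions, let $\mu_j=\E_Pf_j$, and let $0<\eps\le1$. The hypotheses
\[
H_0:\ \max_j\mu_j\le-\eps,\qquad H_1:\ \max_j\mu_j\ge0
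\]
can be distinguished with probability at least $2/3$ using $C(N^{1/4}/\eps+\sqrt N)\log^C(4N/\eps)$ queries.
\end{proposition}

We outline the method, ignoring logarithms. The algorithm holds a superposition of weight vectors $w$, each with at most about $K$ nonzero entries of size up to $1/\eps$. Together with $w$ it stores $t$ examples from $P$ tilted by the factor $1+\ip{w-\bar w}{f(z)}/t$. Here $\bar w$ is an independent copy of $w$, and the resulting cancellation keeps the tilt bounded when $t\approx\sqrt K/\eps$. The total mass of the tilted sample is proportional to about $e^{\ip w\mu}$.

We then run a walk with two kinds of moves. Changing $w$ given the sample is free, and refreshing one example given $w$ costs one query. Under $H_0$ the weights drift downwards and the initial state is nearly stationary. Under $H_1$ one weight can escape to the boundary of its range. Since each refreshed example serves all coordinates, detecting the escape takes $\sqrt{N/K}/\eps$ queries. Preparing the initial state takes $\sqrt K/\eps$ queries, and $K=\sqrt N$ balances the two costs.

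The balance between preparing and updating stored data follows Ambainis (2007). The detection step uses the two reflections of Szegedy (2004), and our bound under $H_1$ is a resistance estimate in the spirit of Belovs (2013). The underlying chain is a data augmentation scheme (Tanner and Wong, 1987), with product weights as in Cover (1991). Clipping a random linear combination before turning it into a phase is taken from Cornelissen et al.\ (2022).

\subsection{Difficulty of locating a planted bias}\label{sec:lower}

The lower bounds use a list $z=(z_1,\dots,z_n)$ of elements of a finite set $\Omega$. A \emph{list query} is any unitary of the form $\sum_i\ket i\bra i\otimes O(z_i)$. Let $P_0$ be uniform on $\Omega$. We assume the following.

\begin{itemize}
\item[(A1)] The events $B_1,\dots,B_N\subset\Omega$ are pairwise independent under $P_0$, and each has probability $\delta\in(0,1)$.
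\item[(A2)] The index $\theta$ is uniform on $\{1,\dots,N\}$. Given $\theta$, the entries of the list are independent with law $P_\theta=(1+f_\theta)P_0$, where $f_\theta=\beta(1_{B_\theta}-\delta)$ and $0<\beta\le1$.
\end{itemize}

The functions $f_\theta$ have mean zero and are orthogonal in $L^2(P_0)$, with common norm $\alpha=\beta\sqrt{\delta(1-\delta)}$.

\begin{proposition}[Locating the bias]\label{prop:planted}
Assume (A1)--(A2). Suppose an algorithm makes $q$ list queries and outputs a set of at most $k$ indices, which contains $\theta$ with probability $p_*$. Then, for all $s\ge0$ and $0<\nu\le1/\beta$,
\begin{equation}\label{eq:planted}
\sqrt{p_*}\le Ce^{s/2}\left[\sqrt{\frac kN}+q\alpha\,e^{C\nu^2\alpha^2q}\left\{e^{-\nu s/2}+\frac{1+\nu q\alpha}{\sqrt N}\right\}\right].
\end{equation}
\end{proposition}

The bound does not depend on the length of the list. The quantity $q\alpha^2$ is the order of the information in $q$ classical examples. The term $(q\alpha)^2/\sqrt N$ accounts for coherent queries and produces the fourth root.

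The proof purifies the random list and separates touched from untouched entries, as in the recording method of Zhandry (2019) and Hamoudi and Magniez (2021). It then applies a hybrid argument (Bennett et al., 1997). A direct hybrid argument loses $\alpha$ per query and yields only $q\gtrsim1/\alpha$. We avoid this loss by first correcting the state with a truncated likelihood ratio.

\section{Concluding Remarks}\label{sec:conclusion}

With access to a state-preparation unitary and its inverse, the worst-case cost of agnostic learning is now known up to logarithms in terms of the class size. It is known up to constants in terms of the VC dimension when $d\ge16\log_2(1/\eps)$.

Three limitations should be noted. For fixed $d$, the exponents in Theorem~\ref{thm:fixed} differ by $8/\{(d+2)(d+4)\}$, and we have not determined the exact value. Our upper bounds count queries only, and we make no claim about the number of gates. Finally, the lower bounds use an unknown marginal distribution on $\cX$, so they do not apply to learning under a known marginal.

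\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Ambainis, A. (2007). Quantum walk algorithm for element distinctness. \emph{SIAM J. Comput.}, 37.
\item Arunachalam, S. and de Wolf, R. (2018). Optimal quantum sample complexity of learning algorithms. \emph{J. Mach. Learn. Res.}, 19.
\item Belovs, A. (2013). Quantum walks and electric networks. arXiv:1302.3143.
\item Belovs, A. (2019). Quantum algorithms for classical probability distributions. \emph{ESA}.
\item Bennett, C. H., Bernstein, E., Brassard, G., and Vazirani, U. (1997). Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.}, 26.
\item Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9.
\item Brassard, G., H\o yer, P., Mosca, M., and Tapp, A. (2002). Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305.
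\item Bshouty, N. H. and Jackson, J. C. (1999). Learning DNF over the uniform distribution using a quantum example oracle. \emph{SIAM J. Comput.}, 28.
\item Cornelissen, A., Hamoudi, Y., and Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. \emph{STOC}.
\item Cover, T. M. (1991). Universal portfolios. \emph{Math. Finance}, 1.
\item D\"urr, C. and H\o yer, P. (1996). A quantum algorithm for finding the minimum. arXiv:quant-ph/9607014.
\item Farhi, E., Goldstone, J., Gutmann, S., and Sipser, M. (1999). Bound on the number of functions that can be distinguished with $k$ quantum queries. \emph{Phys. Rev. A}, 60.
\item Gily\'en, A., Arunachalam, S., and Wiebe, N. (2019a). Optimizing quantum optimization algorithms via faster quantum gradient computation. \emph{SODA}.
\item Gily\'en, A., Su, Y., Low, G. H., and Wiebe, N. (2019b). Quantum singular value transformation and beyond. \emph{STOC}.
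\item Hamoudi, Y. and Magniez, F. (2021). Quantum time-space tradeoff for finding multiple collision pairs. \emph{TQC}.
\item Huggins, W. J., Wan, K., McClean, J., O'Brien, T. E., Wiebe, N., and Babbush, R. (2022). Nearly optimal quantum algorithm for estimating multiple expectation values. \emph{Phys. Rev. Lett.}, 129.
\item Isogai, N., Yoshida, S., and Murao, M. (2026). Advantage of sample complexity in quantum PAC learning requires inverse access to state-preparation unitaries. arXiv:2609.38403.
\item Nayak, A. and Wu, F. (1999). The quantum query complexity of approximating the median and related statistics. \emph{STOC}.
\item Salmon, W., Strelchuk, S., and Gur, T. (2024). Provable advantage in quantum PAC learning. \emph{COLT}.
\item Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. \emph{FOCS}.
\item Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22.
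\item Tanner, M. A. and Wong, W. H. (1987). The calculation of posterior distributions by data augmentation. \emph{J. Amer. Statist. Assoc.}, 82.
\item Wang, D., You, X., Li, T., and Childs, A. M. (2021). Quantum exploration algorithms for multi-armed bandits. \emph{AAAI}.
\item Zhandry, M. (2019). How to record quantum queries, and applications to quantum indifferentiability. \emph{CRYPTO}.
\end{list}}

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

Section~\ref{sm:rates} derives the theorems from Propositions~\ref{prop:test} and~\ref{prop:planted}. Sections~\ref{sm:upper} and~\ref{sm:lower} prove the propositions.

\section*{Notation and cited results}

We write $\clip_R$ for truncation to $[-R,R]$. Besides phase estimation, Hoeffding's inequality and Sauer's lemma, we use three published results. In the first two, the known function $\ell$ may depend on a control register.

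\begin{itemize}
\item[(T1)] \emph{Mean to phase} (Gily\'en et al., 2019a). If $\ell:\cZ\to[-R,R]$ with $R\ge1$, multiplication by $\exp(i\E_P\ell)$ can be implemented to error $\eta$ with $O(R\log(2R/\eta))$ queries.
\item[(T2)] \emph{Fixed-point amplitude amplification} (Gily\'en et al., 2019b). If $\ell:\cZ\to[-1/2,1/2]$, a unitary circuit with $O(\log(2/\eta))$ queries prepares the vector $\sqrt{1+\ell}\,\psi/\sqrt{1+\E_P\ell}$ to norm error $\eta$. The reflection about this vector can therefore be implemented at the same order of cost and error. Ancillas are counted as part of the auxiliary register in \eqref{eq:oracle}.
\item[(T3)] \emph{Relative deviations} (see Boucheron et al., 2005, Section 5.1). Let $P_m$ be the empirical law of $m\ge2$ examples. For a family of sets of VC dimension $v$, with probability at least $0.99$ every member $A$ satisfies
\[
|P_m(A)-P(A)|\le C_v\bigl\{\sqrt{P(A)\log m/m}+\log m/m\bigr\}.
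\]
\end{itemize}

\section{Proofs for Section~\ref{sec:rates}}\label{sm:rates}

\subsection{Upper bounds in Theorems~\ref{thm:finite}--\ref{thm:fixed}}

\begin{proof}
\emph{Theorem~\ref{thm:finite}.} If $N>\eps^{-4}$, classical empirical risk minimization uses $O(\log N/\eps^2)$ examples. This is $O(r(N,\eps)\log(1/\eps))$, because $N^{-1/4}\log N$ is decreasing in this range.

Let $N\le\eps^{-4}$, so that $\sqrt N\le N^{1/4}/\eps=O(r(N,\eps))$. Apply Proposition~\ref{prop:test} with accuracy $\eps'$ to $f_j(x,y)=1\{h_j(x)=y\}-b$, where $b\in[0,1]$. Bisection on $b$ finds the least error in any given subclass to within $O(\eps')$, using $O(\log(1/\eps'))$ tests. Split the class into halves, keep the half with the smaller estimate, and repeat. After $\lceil\log_2N\rceil$ rounds one hypothesis remains, with excess error $O(\eps'\log N)$. Take $\eps'=c\eps/\log N$, and repeat each test $O(\log(1/\eps))$ times with a majority vote. This gives the stated cost with success probability at least $0.9$.

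\emph{Theorem~\ref{thm:large}.} The upper bound is the classical one (Talagrand, 1994).

\emph{Theorem~\ref{thm:fixed}.} Draw $m_0=\lceil\eps^{-4/(d+4)}\rceil$ classical examples, and partition $\cH$ into cells according to the predictions on them. There are $N\le(m_0+1)^d$ cells. The sets $A_{h,h'}=\{(x,y):h(x)\ne y=h'(x)\}$ form a family of VC dimension $O(d)$. If $h$ and $h'$ share a cell, then $P_{m_0}(A_{h,h'})=0$, and (T3) gives $P(A_{h,h'})\le C_d\log m_0/m_0$.

Draw $m=\lceil C_d\log^2(1/\eps)/(m_0\eps^2)\rceil$ further examples, and select an empirical risk minimizer in each cell. We have $\err_P(h)-\err_P(h')=P(A_{h,h'})-P(A_{h',h})$. By (T3) and $m_0\le1/\eps$, every selected hypothesis is within $\eps/2$ of the best in its cell. Run the finite-class learner on the selected hypotheses with accuracy $\eps/2$. Up to logarithms, the total cost is
\[
m_0+\frac1{m_0\eps^2}+\frac{(m_0+1)^{d/4}}{\eps}\le C_d\,\eps^{-2+4/(d+4)}.\qedhere
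\]
\end{proof}

\subsection{Reduction to a planted bias}

\begin{lemma}\label{lem:reduction}
Let $p$ be prime, $d\ge1$, $N=p^d$ and $\beta=8p\eps\le1$. For every $q$ there is a class $\cH$ of size $N$ and VC dimension at most $d$ with the following property. If $Q(\cH,\eps)\le q$, then \eqref{eq:planted} holds with $p_*=1/2$, $k=4p$ and $\delta=1/p$.
\end{lemma}

\begin{proof}
For $\theta\in\F_p^d$ let $A_\theta=\{(u,v)\in\F_p^d\times\F_p:v=\ip\theta u\}$. Take $\cX=\{1,\dots,n\}\times\F_p^{d+1}$, with $n$ chosen below. Define $h_\theta(i,x)=1$ if $x\in A_\theta$, and $h_\theta(i,x)=-1$ otherwise. If points with second coordinates $x_1,\dots,x_l$ are shattered, the affine subspaces $\{\theta:x_1,\dots,x_j\in A_\theta\}$, $0\le j\le l$, are nonempty and strictly decreasing. Hence the VC dimension is at most $d$.

Let $\Omega=\F_p^{d+1}\times\{\pm1\}$ and
\[
B_\theta=\bigl\{(u,v,y):v=\ip\theta u+1\{y=-1\}\bigr\}.
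\]
Given $y$, two distinct values of $\theta$ impose linearly independent equations on $(u,v)$. Thus (A1) holds with $\delta=1/p$. Draw the list $z_i=(x_i,y_i)$ as in (A2), and give the learner the uniform distribution on the $n$ examples $((i,x_i),y_i)$. Identify $\Omega$ with a cyclic group. Let $U$ prepare the uniform superposition over $i$ and then add $z_i$ to a second register. This satisfies \eqref{eq:oracle} with no auxiliary register, and each controlled use of $U$ or $U^\dagger$ is one list query.

For a fixed $h$, put $c_z(h)=n^{-1}\sum_iy_ih(i,x_i)$, so that its error is $\{1-c_z(h)\}/2$. With $\bar h(x)=n^{-1}\sum_ih(i,x)$, the mean of $c_z(h)$ given $\theta$ is
\[
c_\theta(h)=\E_{P_0}\bigl[y\,\bar h(x)f_\theta(x,y)\bigr].
\]
Since $yh_\theta=1$ on $B_\theta$, we have $c_\theta(h_\theta)=\beta/p=8\eps$. Bessel's inequality gives $\sum_\theta c_\theta(h)^2\le\alpha^2\le64p\eps^2$. Consequently the set $\Theta(h)=\{\theta:c_\theta(h)\ge4\eps\}$ has at most $4p$ elements.

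It remains to rule out overfitting, for which we use the dimension count of Farhi et al.\ (1999). Defer all measurements to the end. Each query is a linear combination of $n|\Omega|$ fixed operators. The final state therefore lies in a subspace of dimension at most $(n|\Omega|)^q$ that does not depend on $z$. Let $\Pi$ project onto this subspace, and let $E_h$ project onto the output $h$. Then $\Pr(\hat h=h\mid z)\le\operatorname{tr}(E_h\Pi)$, and these traces sum to at most $(n|\Omega|)^q$. Hoeffding's inequality yields
\[
\Pr\{|c_z(\hat h)-c_\theta(\hat h)|>\eps\}\le2(n|\Omega|)^qe^{-n\eps^2/2},
\]
and the same bound holds for $h_\theta$ in place of $\hat h$. Choose $n$ so that this bound is at most $1/12$. A successful learner has $c_z(\hat h)\ge c_z(h_\theta)-2\eps$. Hence, with probability at least $1/2$, we have $c_\theta(\hat h)\ge4\eps$, that is, $\theta\in\Theta(\hat h)$. Now apply Proposition~\ref{prop:planted}.
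\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:finite}--\ref{thm:fixed}}

\begin{proof}
In Lemma~\ref{lem:reduction} we have $32p\eps^2\le\alpha^2\le64p\eps^2$. We use two choices of $(s,\nu)$.

\emph{First choice.} Suppose $N/p$ exceeds a large constant and $\beta\log N\le1$. Take $s=1$ and $\nu=\log N$. If
\begin{equation}\label{eq:choice}
q\le c\min\left\{\frac{N^{1/4}}{\alpha\sqrt{\log N}},\ \frac1{\alpha^2\log^2N}\right\},
\end{equation}
then the right side of \eqref{eq:planted} is at most $C\{\sqrt{p/N}+q\alpha(2+\nu q\alpha)/\sqrt N\}$. This is below $1/2$ for small $c$, so $q$ queries do not suffice.

\emph{Second choice.} Suppose $p=2$, $N\ge\eps^{-16}$ and $\eps\le\eps_0$. Take $s=\frac12\log N$ and $\nu=2$. If $q\le c\log N/\alpha^2$ with $c$ small, then $e^{C\nu^2\alpha^2q}\le N^{1/16}$ and $q\alpha\le N^{1/16}\log N$. The right side of \eqref{eq:planted} is then at most $CN^{-1/16}\log^2N<1/2$, so again $q$ queries do not suffice.

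The second choice with $N=2^d$ proves Theorem~\ref{thm:large}.

For Theorem~\ref{thm:finite}, round $N$ down to a power of two and take $p=2$. If $N\ge\eps^{-16}$, use the second choice. Otherwise $\log N\le16\log(1/\eps)$ and the first choice applies. The right side of \eqref{eq:choice} is then at least $c\,r(N,\eps)/\log^3(1/\eps)$.

For Theorem~\ref{thm:fixed}, choose a prime $p$ between $\eps^{-4/(d+2)}$ and twice that value. Since $d\ge3$, we have $\beta\log N\to0$ and $N/p\to\infty$ as $\eps\to0$. Both $N^{1/4}$ and $1/\alpha$ are of order $\eps^{-d/(d+2)}$, so \eqref{eq:choice} gives the claim.
\end{proof}

\section{Proofs for Section~\ref{sec:upper}}\label{sm:upper}

Write $f=(f_1,\dots,f_N)$ and $\mu=(\mu_1,\dots,\mu_N)$. For a large universal constant $C_0$, set
\[
\lambda=\lceil C_0\log(4N/\eps)\rceil,\qquad L=\lceil\lambda/\eps\rceil,\qquad \rho=N^{-1/4}\lambda^{-2},\qquad t=\lceil\lambda^5(LN^{1/4}+\sqrt N)\rceil .
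\]
The constants $C$ and $c$ below do not depend on $C_0$. A quantity is called \emph{negligible} if it is at most $e^{-c\lambda}$ times a fixed polynomial in $N$, $1/\eps$ and $\lambda$. By choosing $C_0$ large, we make all negligible and all $O(1/\lambda)$ quantities smaller than any prescribed constant. We use (T1) and (T2) with $\eta=e^{-\lambda}$. Their total error is negligible, so we treat them as exact.

Weight vectors range over $\{0,\dots,L\}^N$. Put $\pi_0=1$, $\pi_l=\rho^2/L$ for $1\le l\le L$, and $\pi(w)=\prod_j\pi_{w_j}$.

\subsection{Auxiliary lemmas}

\begin{lemma}[Sparse symmetric sums]\label{lem:tail}
Let $\xi_1,\dots,\xi_N\in[-1,1]$ be independent and symmetric, with $\Pr(\xi_j\ne0)\le2N^{-1/2}$. Their sum $S$ satisfies
\[
\Pr(|S|>\lambda N^{1/4})\le15e^{-\lambda},\qquad \E(|S|-\lambda N^{1/4})_+\le15N^{1/4}e^{-\lambda}.
\]
\end{lemma}

\begin{proof}
Since $\cosh u\le1+u^2$ on $[-1,1]$, we have $\E\exp(S/N^{1/4})\le(1+2/N)^N\le e^2$. Hence $\Pr(|S|>uN^{1/4})\le15e^{-u}$ for all $u\ge0$. Integrating gives the second bound.
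\end{proof}

\begin{lemma}[Fourier representation]\label{lem:fourier}
Let $b(m)=L^{-1/2}\sum_{l=1}^Le^{lm/2}\ket l$. There are real vectors $u_k=u_{-k}$ in the span of $\ket1,\dots,\ket L$, for $|k|\le\lambda L$, such that $A:=\sum_k\|u_k\|\le C\lambda$ and
\[
\Bigl\|\sum_ku_ke^{ikm}-b(m)\Bigr\|\le Ce^{-\lambda}\qquad(-1\le m\le-\eps).
\]
\end{lemma}

\begin{proof}
Let $\phi_l$ be the $2\pi$-periodic extension of $e^{-l|m|/2}$ from $[-\pi,\pi]$. It is even, takes values in $[0,1]$, and has variation at most $2$ per period. Its Fourier coefficients are thus real and even, with $|\hat\phi_l(k)|\le1/(1+|k|)$. Define the $l$th entry of $u_k$ as
\[
L^{-1/2}\,\hat\phi_l(k)\,e^{-k^2/(2L^2)}\,e^{-l^2/(8L^2)} .
\]
Then $A\le C\log(2\lambda L)\le C\lambda$, and extending the sum to all integers $k$ changes it by at most $Ce^{-\lambda}$.

The $l$th entry of the full series is $L^{-1/2}e^{-l^2/(8L^2)}\E\phi_l(m+\xi/L)$, where $\xi$ is standard normal. If $|\xi|\le\lambda$, then $m+\xi/L\in[-2,0]$, so $\phi_l(m+\xi/L)=e^{l(m+\xi/L)/2}$. The expectation of this exponential is $e^{lm/2}e^{l^2/(8L^2)}$. The error in each entry is therefore at most $L^{-1/2}\E[(1+e^{|\xi|/2})1\{|\xi|>\lambda\}]\le CL^{-1/2}e^{-\lambda}$.
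\end{proof}

\subsection{Preparation of the weights}

\begin{lemma}\label{lem:setup}
A randomized procedure with $C\lambda^3LN^{1/4}$ queries draws signs $s\in\{\pm1\}^N$ and prepares a product state $a=\bigotimes_ja_j=\sum_wa(w)\ket w$ depending on $s$, with negligible expected error. This state has the following properties.
\begin{enumerate}
\item[(i)] For every $P$, under the law $|a|^2$ we have $\Pr(w_j\ne0)\le C\lambda^{-2}N^{-1/2}\le N^{-1/2}$.
\item[(ii)] Under $H_0$, $|\ip a{a_*}|\ge1-C\lambda^{-4}$, where $a_*$ is the unit vector with $a_*(w)\propto\sqrt{\pi(w)}\,e^{\ip w\mu/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the signs be independent and uniform. On coordinate $j$, let $V_j$ fix $\ket0$ and multiply $\ket1,\dots,\ket L$ by $e^{is_j\mu_j}$. Let $T_k=\exp\{\rho(\ket{u_k}\bra0-\ket0\bra{u_k})\}$. Define, with the factors ordered by $k$,
\[
a_j=\prod_{|k|\le\lambda L}\bigl(V_j^kT_kV_j^{-k}\bigr)\ket0 .
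\]
After merging adjacent powers, this uses $4\lambda L$ applications of $V^{\pm1}$, where $V=\bigotimes_jV_j$.

Since $V_j\ket0=\ket0$ and $\|T_k-I\|\le\rho\|u_k\|$, coordinate $j$ stays within distance $\rho A\le CN^{-1/4}/\lambda$ of $\ket0$. This proves (i), both for the final state and at every intermediate time.

Each factor equals $e^{X_k}$, where $\|X_k\|=\rho\|u_k\|$ and $X_k\ket0=\rho e^{iks_j\mu_j}u_k$. The product differs from $I+\sum_kX_k$ by at most $e^{\rho A}-1-\rho A\le(\rho A)^2$. Under $H_0$, Lemma~\ref{lem:fourier} and $u_k=u_{-k}$ therefore show that $a_j$ is within $CN^{-1/2}\lambda^{-2}$ of the normalization of $\ket0+\rho b(\mu_j)$. The latter is the $j$th factor of $a_*$. Multiplying the $N$ inner products gives $|\ip a{a_*}|\ge(1-CN^{-1}\lambda^{-4})^N$, which proves (ii).

Finally, $V$ multiplies $\ket w$ by $\exp(i\E_P\ip\omega f)$, where $\omega_j=s_j1\{w_j\ne0\}$. We implement it by (T1), replacing $\ip\omega f$ with $\clip_R\ip\omega f$ for $R=\lambda N^{1/4}$. Consider any intermediate state of the exact circuit. It is a product state, and reversing $s_j$ only conjugates its $j$th factor. Hence, when $s$ is random and $w$ is measured, the $\omega_j$ are independent and symmetric. Using $|e^{iu}-e^{iv}|^2\le2|u-v|$, the mean squared error of one replacement on this state is at most
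\[
2\,\E_P\E_\omega\bigl(|\ip\omega{f(z)}|-R\bigr)_+\le30N^{1/4}e^{-\lambda},
\]
by Lemma~\ref{lem:tail} for each fixed $z$. The sum of the $4\lambda L$ norm errors has negligible expectation. Each application costs $O(R\lambda)$ queries.
\end{proof}

\subsection{The tilted sample and its energy}

Prepare $a$ twice with the same signs. Measure the first copy, and call the outcome $\bar w$. Define
\[
\ell_w(z)=\clip_{1/2}\bigl(\ip{w-\bar w}{f(z)}/t\bigr),\qquad Z_w=1+\E_P\ell_w,\qquad \psi_w=\sqrt{1+\ell_w}\,\psi/\sqrt{Z_w}.
\]
From the second copy, use (T2) $t$ times to prepare
\[
\Phi=\sum_wa(w)\ket w\otimes\psi_w^{\otimes t}.
\]

The effect of clipping is controlled by $R(w)=\E_P(|\ip{w-\bar w}f|-t/4)_+$. Since $L\le t/4$, every $w'$ that differs from $w$ in at most one coordinate satisfies
\begin{equation}\label{eq:clip}
|t(Z_{w'}-1)-\ip{w'-\bar w}\mu|\le R(w).
\end{equation}
Suppose $w$ and $\bar w$ are independent draws from the same product law, with $\Pr(w_j\ne0)\le N^{-1/2}$. Applying Lemma~\ref{lem:tail} to $\xi_j=(w_j-\bar w_j)f_j(z)/L$ for each $z$ gives
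\begin{equation}\label{eq:ER}
\E R(w)\le15LN^{1/4}e^{-\lambda}.
\end{equation}

Let $M_w$ act on the $t$ sample registers as multiplication by $\sqrt{\pi(w)}\prod_{i=1}^t\sqrt{1+\ell_w(z_i)}$. Then
\[
M_w\psi^{\otimes t}=m_w\psi_w^{\otimes t},\qquad m_w=\sqrt{\pi(w)Z_w^t}.
\]
If $w'=w+e_j$, where $e_j$ is the $j$th unit vector, then $\pi(w')\le\pi(w)$ and
\begin{equation}\label{eq:ratio}
\left|\frac{1+\ell_{w'}}{1+\ell_w}-1\right|\le\frac2t,\qquad \|M_{w'}M_w^{-1}\|\le e\sqrt{\pi(w')/\pi(w)} .
\end{equation}

For any vector $v=\sum_w\ket w\otimes v_w$, define
\[
D_{w,j}v=\begin{cases}v_{w+e_j}-M_{w+e_j}M_w^{-1}v_w,&w_j<L,\\ v_w,&w_j=L,\end{cases}
\qquad
\eta_w(v)^2=\frac1t\sum_{i=1}^t\bigl\|(I-\ket{\psi_w}\bra{\psi_w})_i\,v_w\bigr\|^2 .
\]
The subscript $i$ indicates the sample register on which the projector acts. Let $D=\bigoplus_{w,j}D_{w,j}$, and define the energy
\[
\cE(v)=\|Dv\|^2+\sum_w\eta_w(v)^2 .
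\]
Given $\bar w$, the map $D$ is known to the algorithm.

\begin{lemma}[Energy test]\label{lem:energy}
For $W\ge1$ there is a measurement with $O(W\lambda)$ queries that behaves as follows on any unit vector $\Phi$.
\begin{enumerate}
\item[(i)] If some $v$ has $\|\Phi-v\|\le0.01$ and $W\sqrt{\cE(v)}\le10^{-4}$, it accepts with probability at least $0.95$.
\item[(ii)] If $|\ip\Phi v|\le0.1\|v\|+W\sqrt{\cE(v)}$ for every $v$, it accepts with probability at most $0.05$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u=t^{-1/2}\sum_i\ket i$. Work in a direct sum of two spaces, and put $\iota v=(v\otimes u)\oplus Dv$ and $\Phi'=(\Phi\otimes u)\oplus0$. Let $\Pi_A$ project onto the range of $\iota$. Reflecting about this range is free. Let $\Pi_B$ vanish on the second summand and equal $\sum_{w,i}\ket{w,i}\bra{w,i}\otimes(\ket{\psi_w}\bra{\psi_w})_i$ on the first. By (T2), the corresponding reflection costs $O(\lambda)$ queries. By construction, $\|(I-\Pi_B)\iota v\|^2=\cE(v)$.

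Consider $\Pi_A(I-\Pi_B)\Pi_A$ as an operator on the range of $\Pi_A$, and let $\Pi_\tau$ be its spectral projector for $[0,\tau^2]$. By Jordan's lemma on two projectors (see Szegedy, 2004), an eigenvector with eigenvalue $\sin^2\vartheta$ lies in the span of the eigenvectors of $(2\Pi_A-I)(2\Pi_B-I)$ with eigenvalues $e^{\pm2i\vartheta}$. Measure $\Pi_A$ on $\Phi'$, reject on failure, and otherwise apply phase estimation and accept small phases. With $O(1/\tau)$ reflections this achieves
\[
0.99\|\Pi_{\tau/2}\Phi'\|^2\le\Pr(\text{accept})\le\|\Pi_\tau\Phi'\|^2+0.01 .
\]
Take $\tau=0.1/W$. In case (i), $\|\Phi'-\iota v\|\le0.011$ and $\|(I-\Pi_{\tau/2})\iota v\|\le2\sqrt{\cE(v)}/\tau\le0.002$. Hence $\|\Pi_{\tau/2}\Phi'\|\ge0.98$. In case (ii), any unit vector $\iota v$ in the range of $\Pi_\tau$ has $\|v\|\le1$ and $\cE(v)\le\tau^2$. Hence $|\ip{\Phi'}{\iota v}|=|\ip\Phi v|\le0.2$, which gives $\|\Pi_\tau\Phi'\|\le0.2$.
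\end{proof}

\subsection{Energy under the two hypotheses}

\begin{lemma}[Energy under $H_0$]\label{lem:null}
Assume $H_0$, and replace both copies of $a$ by $a_*$. With probability at least $0.99$ over $\bar w$, there is a vector $v$ with $\|\Phi-v\|\le0.01$ and negligible energy.
\end{lemma}

\begin{proof}
Let $\cT$ be the set of $w$ such that
\[
R(w)\le1/\lambda,\qquad|\ip{w-\bar w}\mu|\le\lambda^2N^{1/4},\qquad\max_jw_j<L,
\]
and let $\zeta=\sum_{w\notin\cT}a_*(w)^2$. The law $a_*^2$ is a product law with $\Pr(w_j=l)\le(\rho^2/L)e^{-l|\mu_j|}$ for $l\ge1$. In particular $\Pr(w_j\ne0)\le N^{-1/2}$, and each of the events $w_j=L$ and $w_j|\mu_j|>\lambda$ has probability at most $e^{-\lambda}$. Apply \eqref{eq:ER} and Markov's inequality to the first condition, and Lemma~\ref{lem:tail} with $\xi_j=\clip_1\{(w_j-\bar w_j)\mu_j/\lambda\}$ to the second. It follows that $\E\zeta$ is negligible. Thus $\zeta$ is negligible with probability at least $0.99$.

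For $w\in\cT$, combine \eqref{eq:clip} with $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$ to obtain
\[
|t\log Z_w-\ip{w-\bar w}\mu|\le1/\lambda+4\lambda^4\sqrt N/t\le5/\lambda .
\]
Write $a_*(w)=c_*\sqrt{\pi(w)}e^{\ip{w-\bar w}\mu/2}$. Then $c_*m_w=a_*(w)\{1+O(1/\lambda)\}$ on $\cT$. Define $v_w=c_*M_w\psi^{\otimes t}$ for $w\in\cT$ and $v_w=0$ otherwise. We get $\|\Phi-v\|\le C/\lambda+\sqrt\zeta\le0.01$.

Every $\eta_w(v)$ is zero. Also, $D_{w,j}v=0$ unless $w_j<L$ and exactly one of $w$ and $w'=w+e_j$ lies in $\cT$. If only $w$ does, \eqref{eq:ratio} and $\mu_j\ge-1$ give
\[
\|D_{w,j}v\|\le C\sqrt{\pi(w')/\pi(w)}\,a_*(w)\le Ca_*(w').
\]
If only $w'$ does, then $\|D_{w,j}v\|\le Ca_*(w')\le Ca_*(w)$. In both cases the bound involves the point outside $\cT$, and each point has at most $2N$ neighbors. Hence $\cE(v)\le CN\zeta$.
\end{proof}

\begin{lemma}[Energy under $H_1$]\label{lem:alt}
Assume $H_1$. With probability at least $0.99$ over $\bar w$, every vector $v$ satisfies
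\[
|\ip\Phi v|\le0.1\|v\|+C(L/\rho)\sqrt{\cE(v)}.
\]
\end{lemma}

\begin{proof}
Fix $j$ with $\mu_j\ge0$. Write $v_w=\gamma_w\psi_w^{\otimes t}+v_w^\perp$, where $v_w^\perp$ is orthogonal to $\psi_w^{\otimes t}$. The projectors in the definition of $\eta_w$ commute, so $\|v_w^\perp\|\le\sqrt t\,\eta_w(v)$.

\emph{Step 1 (one move).} Let $w'=w+e_j$ and $J=(1+\ell_{w'})/(1+\ell_w)$. Under the tilted law $(1+\ell_w)P/Z_w$, the function $J$ has mean $Z_{w'}/Z_w$. By \eqref{eq:ratio}, this mean is within $2/t$ of one, and $\Var J\le4/t^2$. From the definitions,
\[
(M_{w'}M_w^{-1})^\dagger\psi_{w'}^{\otimes t}
=\sqrt{\frac{\pi(w')}{\pi(w)}}\left(\frac{Z_w}{Z_{w'}}\right)^{t/2}(J\psi_w)^{\otimes t}.
\]
The coefficient of this vector along $\psi_w^{\otimes t}$ is $m_{w'}/m_w$, which is at most $e$. Its orthogonal component has squared norm
\[
\left(\frac{m_{w'}}{m_w}\right)^2\left[\left\{1+\frac{\Var J}{(Z_{w'}/Z_w)^2}\right\}^t-1\right]\le\frac Ct .
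\]
Taking the inner product of $D_{w,j}v$ with $\psi_{w'}^{\otimes t}$ therefore gives
\begin{equation}\label{eq:step}
\left|\frac{\gamma_{w'}}{m_{w'}}-\frac{\gamma_w}{m_w}\right|\le\frac{\|D_{w,j}v\|+C\eta_w(v)}{m_{w'}} .
\end{equation}

\emph{Step 2 (a path to the boundary).} Let $\cT=\{w:w_j=0,\ R(w)\le1\}$. Fix $w\in\cT$, and put $w^l=w+le_j$ for $0\le l\le L$. By \eqref{eq:clip} and $\mu_j\ge0$, we have $Z_{w^l}\ge Z_w-2/t\ge(1-4/t)Z_w$. Hence $m_{w^l}\ge c\rho L^{-1/2}m_w$ for $1\le l\le L$. At the end of the path, $|\gamma_{w^L}|\le\|v_{w^L}\|=\|D_{w^L,j}v\|$. Summing \eqref{eq:step} along the path gives
\[
|\gamma_w|\le\frac{C\sqrt L}\rho\sum_{l=0}^L\bigl\{\|D_{w^l,j}v\|+\eta_{w^l}(v)\bigr\}.
\]
The paths from distinct points of $\cT$ are disjoint. The Cauchy--Schwarz inequality thus yields $\sum_{w\in\cT}|\gamma_w|^2\le C(L/\rho)^2\cE(v)$.

By Lemma~\ref{lem:setup}(i) and \eqref{eq:ER}, the expectation of $\sum_{w\notin\cT}|a(w)|^2$ is $O(\lambda^{-2})$. This sum is therefore at most $0.01$ with probability at least $0.99$. Splitting $\ip\Phi v=\sum_w\overline{a(w)}\gamma_w$ over $\cT$ and its complement proves the claim.
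\end{proof}

\subsection{Proof of Proposition~\ref{prop:test}}

\begin{proof}
Prepare $\Phi$, and run the test of Lemma~\ref{lem:energy} with $W=CL/\rho$, where $C$ is the constant in Lemma~\ref{lem:alt}. Report $H_0$ if the test accepts, and $H_1$ otherwise.

Under $H_1$, Lemma~\ref{lem:alt} bounds the error probability by $0.06$ plus a negligible term. Under $H_0$, Lemma~\ref{lem:setup}(ii) shows that replacing both copies of $a$ by $a_*$ changes probabilities by $O(\lambda^{-2})$. After this replacement, Lemma~\ref{lem:null} supplies a vector $v$ for which $W\sqrt{\cE(v)}$ is negligible. The error probability is below $0.1$ in both cases.

The number of queries is $O(\lambda^3LN^{1/4}+t\lambda+W\lambda)=O\bigl(\lambda^7(N^{1/4}/\eps+\sqrt N)\bigr)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{sm:lower}

\subsection{Purification and one-register operators}

Defer all measurements to the end. Regard the state of the algorithm, as a function of the list, as a vector $\Psi$ in the tensor product of its workspace with $L^2(P_0)^{\otimes n}$. At every time, $\Psi$ is a unit vector that does not depend on $\theta$. Initially the list registers are in the state $\mathbf 1^{\otimes n}$, where $\mathbf 1$ is the constant function. Let $\Psi^\theta$ be obtained by running the same unitaries from $r^{\otimes n}$, where $r=\sqrt{1+f_\theta}$. Measuring the workspace of the final $\Psi^\theta$ gives the output law under $P_\theta$.

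Fix $\theta$, and write $f=f_\theta$ and $\hat f=f/\alpha$. On $L^2(P_0)$, let $F$ and $R$ be multiplication by $f$ and $r$. Put
\[
\Pi=I-\ket{\mathbf 1}\bra{\mathbf 1},\qquad g=\Pi F\Pi,\qquad S=R\bigl(I-\ket{\mathbf 1}\bra f\bigr).
\]
Then $\|F\|,\|g\|\le\beta\le1$ and $\|R\|\le\sqrt2$. Also $g\mathbf 1=0$, $S\mathbf 1=r$ and $R-S=\alpha\ket r\bra{\hat f}$.

\begin{lemma}\label{lem:one}
We have $S^\dagger S\le e^g$. For a real function $\phi$ on $[-\beta,\beta]$, let $\Delta=\phi(F)-\phi(g)$.
\begin{enumerate}
\item[(i)] If $\phi$ is $1$-Lipschitz, then $\|\Delta\|\le2\alpha$.
\item[(ii)] If $\phi$ is twice continuously differentiable, then every $v$ in the tensor product of $L^2(P_0)$ with another Hilbert space satisfies
\[
|\ip v{\Delta v}|\le\alpha^2\|\phi''\|_\infty\|v\|^2+2\alpha\|\phi'\|_\infty\|\bra{\hat f}v\|\,\|v\| .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v=b\mathbf 1+v'$ with $v'\perp\mathbf 1$. Then $\E_{P_\theta}v'=\ip f{v'}$ and $Sv=r(b+v'-\E_{P_\theta}v')$. Therefore
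\[
\|Sv\|^2=|b|^2+\Var_{P_\theta}(v')\le|b|^2+\E_{P_\theta}|v'|^2=\ip v{(I+g)v}\le\ip v{e^gv}.
\]

The span of $\mathbf 1$ and $\hat f$ consists of the functions of $1_{B_\theta}$. It is invariant under $F$ and $g$, and these operators agree on its orthogonal complement. In the basis $(\mathbf 1,\hat f)$ they are
\[
F=\begin{pmatrix}0&\alpha\\ \alpha&m\end{pmatrix},\qquad g=\begin{pmatrix}0&0\\0&m\end{pmatrix},\qquad m=\beta(1-2\delta).
\]
Thus $\Delta$ is a $2\times2$ matrix on this span and zero elsewhere. Its off-diagonal entries are $\alpha$ times a divided difference of $\phi$. Each diagonal entry equals $\E\phi(\xi)-\phi(\E\xi)$, where $\xi$ follows the spectral law of $F$ in the corresponding basis vector. This law has variance $\alpha^2$. In case (i), all four entries are at most $\alpha$ in absolute value. In case (ii), Taylor's theorem bounds the diagonal entries by $\alpha^2\|\phi''\|_\infty$. Both claims follow.
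\end{proof}

Let $g_i$ act on list register $i$, and put $G=\sum_ig_i$ and $G_{-i}=G-g_i$. Immediately before or after a query, decompose $\Psi=\sum_{i,\kappa}v_{i,\kappa}$ according to the queried index $i$ and the eigenvalue $\kappa$ of $G_{-i}$. These subspaces are orthogonal, and the query preserves each of them. Define
\[
b_\theta(\Psi)^2=\sum_{i,\kappa}\|\bra{\hat f_\theta}_i\,v_{i,\kappa}\|^2=\sum_i\|\bra{\hat f_\theta}_i\,\Psi_i\|^2,
\]
where $\Psi_i$ is the component with queried index $i$. The $\Psi_i$ do not depend on $\theta$, and the $\hat f_\theta$ are orthonormal. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E_\theta\,b_\theta(\Psi)^2\le1/N .
\end{equation}

\subsection{Tail bound for the recorded score}

Let $\sigma(\kappa)=1/(1+e^{-\nu(\kappa-s)})$. This function satisfies $|\sigma'|\le\nu\sigma$ and $|\sigma''|\le\nu^2\sigma$. Since $\nu\beta\le1$, shifting its argument by at most $\beta$ changes it by a factor of at most $e$. Put
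\[
Y_\theta(\Psi)=\sum_{i,\kappa}\sigma(\kappa)\|v_{i,\kappa}\|^2 .
\]

\begin{lemma}\label{lem:score}
Immediately before and after each of the $q$ queries,
\[
\E_\theta Y_\theta(\Psi)\le Ce^{C\nu^2\alpha^2q}\bigl\{e^{-\nu s}+(\nu q\alpha)^2/N\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $V_\theta(\Psi)=\ip\Psi{\sigma(G)\Psi}$. On the $(i,\kappa)$ subspace we have $G=\kappa+g_i$, so $Y_\theta\le eV_\theta$. Unitaries on the workspace do not change $V_\theta$, and initially $V_\theta=\sigma(0)\le e^{-\nu s}$.

Let $\Psi^-$ and $\Psi^+$ be the states before and after a query. The query changes neither $Y_\theta$ nor $\sum_{i,\kappa}\ip{v_{i,\kappa}}{\sigma(\kappa+F_i)v_{i,\kappa}}$, because it commutes with $F_i$. Compare this last sum with $V_\theta$ on both sides of the query, using Lemma~\ref{lem:one}(ii) with $\phi=\sigma(\kappa+\cdot)$. By the Cauchy--Schwarz inequality and $\sigma\le1$,
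\[
V_\theta(\Psi^+)-V_\theta(\Psi^-)\le C\nu^2\alpha^2Y_\theta(\Psi^-)+C\nu\alpha\{b_\theta(\Psi^-)+b_\theta(\Psi^+)\}\sqrt{Y_\theta(\Psi^-)} .
\]
Let $\bar V_l$ be the average of $V_\theta$ over $\theta$ after $l$ queries. By \eqref{eq:bessel},
\[
\bar V_{l+1}\le(1+C\nu^2\alpha^2)\bar V_l+C\nu\alpha\sqrt{\bar V_l/N}
\le(1+C\nu^2\alpha^2+1/q)\bar V_l+Cq\nu^2\alpha^2/N .
\]
Iterating at most $q$ times proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:planted}}

\begin{proof}
Let $\chi$ equal $1$ on $(-\infty,s+1]$, equal $0$ on $[s+2,\infty)$, and be linear in between. Define
\[
\Gamma=S^{\otimes n}\chi(G).
\]
Tensor products preserve the order of positive operators, so Lemma~\ref{lem:one} gives $(S^\dagger S)^{\otimes n}\le e^G$. Hence $\|\Gamma\|\le e^{(s+2)/2}$. The operator $\Gamma$ commutes with all workspace operators and maps $\mathbf 1^{\otimes n}$ to $r^{\otimes n}$. In particular, $\Psi^\theta=\Gamma\Psi$ at the start.

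\emph{Step 1 (one query).} On the subspace with queried index $i$, define
\[
\Gamma'=\Bigl(\bigotimes_{i'\ne i}S_{i'}\Bigr)R_i\,\chi(G_{-i}+F_i).
\]
This operator commutes with the query. The query therefore increases $\|\Psi^\theta-\Gamma\Psi\|$ by at most $\|(\Gamma-\Gamma')\Psi^-\|+\|(\Gamma-\Gamma')\Psi^+\|$. Using $\bigotimes_{i'\ne i}(S^\dagger S)_{i'}\le e^{G_{-i}}$, we obtain for either state
\[
\|(\Gamma-\Gamma')\Psi\|^2\le\sum_{i,\kappa}e^\kappa\|(K_\kappa)_i\,v_{i,\kappa}\|^2,\qquad K_\kappa=S\chi(\kappa+g)-R\chi(\kappa+F).
\]
There are three cases.
\begin{itemize}
\item If $\kappa\le s$, both cutoffs are the identity, and $K_\kappa=-\alpha\ket r\bra{\hat f}$.
\item If $\kappa\ge s+3$, both cutoffs vanish, and $K_\kappa=0$.
\item If $s<\kappa<s+3$, then $\sigma(\kappa)\ge1/2$, and Lemma~\ref{lem:one}(i) gives $\|K_\kappa\|\le\|S-R\|+2\alpha\|R\|\le4\alpha$.
\end{itemize}
Consequently,
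\[
\|(\Gamma-\Gamma')\Psi\|^2\le e^{s+3}\alpha^2\{b_\theta(\Psi)^2+32Y_\theta(\Psi)\}.
\]

\emph{Step 2 (all queries).} Sum the norm errors over the $q$ queries and apply Minkowski's inequality in $\theta$. By \eqref{eq:bessel} and Lemma~\ref{lem:score}, the final states satisfy
\begin{equation}\label{eq:hybrid}
\bigl(\E_\theta\|\Psi^\theta-\Gamma\Psi\|^2\bigr)^{1/2}\le Ce^{s/2}q\alpha\,e^{C\nu^2\alpha^2q}\left\{e^{-\nu s/2}+\frac{1+\nu q\alpha}{\sqrt N}\right\}.
\end{equation}

Let $E_\theta$ project the workspace onto the outputs that contain $\theta$. Then $\sum_\theta E_\theta\le kI$ and $p_*=\E_\theta\|E_\theta\Psi^\theta\|^2$. Since $E_\theta$ commutes with $\Gamma$ and $\Psi$ does not depend on $\theta$,
\[
\E_\theta\|E_\theta\Gamma\Psi\|^2\le e^{s+2}\,\E_\theta\|E_\theta\Psi\|^2\le e^{s+2}k/N .
\]
Combining this with \eqref{eq:hybrid} by the triangle inequality proves \eqref{eq:planted}.
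\end{proof}

\end{document}
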